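# The Proof-Theoretic Strength of Bounded First-Class Universe Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe polymorphism lets one definition serve at many levels of a universe hierarchy. Its nonrecursive prenex form can be specialized away, so it proves no new theorems. Higher-rank polymorphism and first-class levels are more expressive, which raises the question of what they add to the logic. We answer it for predicative Martin-Löf type theory with natural numbers and without W types, whose proof-theoretic ordinal is Γ₀.

The bounded first-class levels of Chan and Weirich leave the ordinal at Γ₀ and prove no new Π⁰₂ sentence, however long the order of levels is. This remains true with level operators, level induction, and subtyping between well-formed types. Strength comes from a further rule, stating that the levels below a limit are closed under successor. With this rule at n limits, the ordinal is exactly the result of applying the Γ function n times to Γ₀. With infinitely many limits it is φ(1,1,0). With level induction and reflection of ordinal notations below a limit λ < φ(2,0,0), it is the ordinal of the theory of fewer than λ iterated fixed points.

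Finally, the unbounded level-indexed products of Bezem, Coquand, Dybjer, and Escardó have ordinal exactly Γ(ε₀). They prove the consistency of the monomorphic theory, and of bounded first-class levels without the limit rule.

## 1 Introduction

Dependent type theories avoid Girard's paradox by sorting types into a hierarchy of universes. Each universe adds logical strength, and for the predicative core of Martin-Löf type theory the amount is known. Write MLTT for the theory with Π, Σ, identity types, the empty type, the naturals, and an external sequence of universes, but no W types. Hancock conjectured that its provable well-orders are those below the Feferman–Schütte ordinal Γ₀. Aczel [1] treated one universe, and Feferman [6] proved the conjecture.

Proof assistants do not leave the sequence of universes external. With nonrecursive prenex polymorphism this makes no logical difference, since a proof uses finitely many instances of each definition, as Favonia, Angiuli, and Mullanix observe [8]. Later systems go further.

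Bezem, Coquand, Dybjer, and Escardó [3] add products over all levels as a type former. We call their theory without level constraints BCDE. Kovács [10] makes levels first class, gives a model with transfinite levels, and allows an internal order to be reflected into them. Chan and Weirich [4] give an explicit syntax, TTBFL, in which each level has a type `Level< ℓ` recording a bound. They prove it type safe and consistent over any cofinal well-order of levels.

The metatheory of such systems has since advanced. Danielsson, Favier, and Kubánek [5] prove normalization for first-class levels in the style of Agda, and Sterbac and Sterling [14] do so for a cumulative variant of BCDE. These results do not say whether the new mechanisms prove new theorems, and we know of no earlier determination of their strength.

We prove the analogue of Hancock's conjecture for these mechanisms, always over the type formers of MLTT. In the table, φ is the ternary Veblen function and Γ(b) = φ(1,0,b), so that Γ₀ = Γ(0).

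| Levels added to MLTT | Ordinal |
|---|---|
| none [6] | Γ₀ |
| bounded first-class levels, over any cofinal well-order | Γ₀ |
| unbounded level-indexed products (BCDE) | Γ(ε₀) |
| bounded first-class levels, limit rule at one level | Γ(Γ₀) |
| the same, limit rule at n levels | Γⁿ(Γ₀) |
| the same, limit rule at infinitely many levels | φ(1,1,0) |
| reflection and induction for levels below ω^(1+a), where a < φ(2,0,0) | φ(1,a,0) |

The results are organized as follows.

- We extend TTBFL with arithmetic and with the operators, eliminator, and subtyping proposed in [4] (Section 3). We read the level equations as typed equations, and require both sides of a subtyping judgement to be types.
- We show that every derivation fits into finitely many levels, plus one ω-block for each limit at which the limit rule is available (Section 4).
- We build a logical relation from fixed points that need not be least (Section 5). This gives the upper bounds. It also proves the extended theory consistent, without assuming that the levels are well founded.
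- We prove matching lower bounds and obtain the main theorem, Theorem 19 (Section 6). Without the limit rule, the theory is conservative over MLTT for Π⁰₂ sentences.
- We treat level reflection and BCDE in Section 7.

We rely on the ordinal analysis of iterated fixed point theories by Jäger, Kahle, Setzer, and Strahm [9]. The logical relation combines Allen's partial equivalence relations [2] with the device, used by Aczel and Feferman, of defining membership together with nonmembership. The well-ordering proofs adapt Gentzen's jump, Hancock's lenses [7], and the main lemma of the well-ordering proof in [9]. None of the arguments uses normalization, and they have not been mechanized.

## 2 Motivation

Say that an ordinal notation a is *accessible at level k*, written Acc_k a, if transfinite induction up to a holds for all predicates with values in `U k`. The lower half of Hancock's conjecture rests on exchanging one universe for one application of the binary Veblen function:

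> Acc_{k+1} a → Acc_k φ(a,0).

A monomorphic proof has finitely many universes to spend. It therefore reaches only finitely many iterations of a ↦ φ(a,0), and Γ₀ is the supremum of these.

Now suppose that we can quantify over levels, and let I a be ∀k. Acc_k a. The exchange costs nothing: to prove I φ(a,0) at level k, use I a at level k+1. Induction on the number of iterations then proves I Γ₀.

With bounded levels, the corresponding definition is

> I a := Πk : Level< ω. Acc_k a.

The same proof is now ill typed. The successor rule proposed in [4] gives ↑k the type `Level< (ω+1)`, so we cannot instantiate I a at ↑k. The same obstacle affects the example `incr` of [4], which raises a level by a given natural number.

No other proof avoids the obstacle, because a derivation cannot tell ω from a sufficiently large finite level. What is missing is the rule

> if k : Level< ω, then ↑k : Level< ω.

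Agda builds this closure into its level type, and a recent module calculus uses it to turn natural numbers into levels [15]. We show that each level at which the rule holds contributes exactly one application of Γ.

## 3 Type theories with bounded levels and arithmetic

### 3.1 Rules

A *level structure* is a linear order L with a least element 0, in which every i has an immediate successor i+1. A *limit* is an i ≠ 0 such that j < i implies j+1 < i. Every cofinal well-order, as used in [4], is a level structure. Elements i, j of L are *concrete levels* and are included among the terms.

We write Δ for contexts, reserving Γ for ordinals, and omit the part of the context shared by premises and conclusion. "A type" abbreviates A : U k for some k, and "k level" abbreviates k : Level< ℓ for some ℓ. Substitution for a displayed variable is written B[a]. These are the rules of TTBFL.

```
Nil     ⊢ ·
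Cons    ⊢ Δ;  A type                            ⟹  ⊢ Δ, x:A
Var     ⊢ Δ;  x:A ∈ Δ                           ⟹  x : A
Pi      A : U k;  x:A ⊢ B : U k                 ⟹  Πx:A.B : U k
Lam     A : U k;  Πx:A.B : U k;  x:A ⊢ b : B    ⟹  λx:A.b : Πx:A.B
App     b : Πx:A.B;  a : A                      ⟹  b a : B[a]
Mty     U k type                                ⟹  ⊥ : U k
Abs     A type;  b : ⊥                          ⟹  absurd_A b : A
Conv    a : A;  B type;  A ≡ B                  ⟹  a : B
Univ    k : Level< ℓ                            ⟹  U k : U ℓ
Level<  U k type;  ℓ level                      ⟹  Level< ℓ : U k
Lvl     ⊢ Δ;  i < j                             ⟹  i : Level< j
Trans   k₁ : Level< k₂;  k₂ : Level< k₃         ⟹  k₁ : Level< k₃
Cumul   A : U k;  k : Level< ℓ                  ⟹  A : U ℓ
```

The theory **ML(L)** adds pairs, naturals, and identity types.

```
Sig     A : U k;  x:A ⊢ B : U k                 ⟹  Σx:A.B : U k
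Pair    Σx:A.B type;  a : A;  b : B[a]          ⟹  (a,b) : Σx:A.B
Proj    c : Σx:A.B                              ⟹  π₁ c : A,  π₂ c : B[π₁ c]
Nat     U k type                                ⟹  ℕ : U k
N-Zero  ⊢ Δ                                     ⟹  zero : ℕ
N-Succ  a : ℕ                                   ⟹  succ a : ℕ
Rec     x:ℕ ⊢ C type;  c : C[zero];
        d : Πx:ℕ. C → C[succ x];  a : ℕ         ⟹  rec c d a : C[a]
Id      A : U k;  a : A;  b : A                 ⟹  (a =_A b) : U k
Refl    a : A                                   ⟹  refl : a =_A a
J       y:A, z:(a =_A y) ⊢ C type;  a, b : A;
        d : C[a,refl];  p : a =_A b             ⟹  J d p : C[b,p]
```

As in [4], ≡ is an untyped congruence. It is generated by β and the usual computation rules for the projections, `rec`, and `J`. We identify MLTT with the part of ML(ω) in which levels serve only as concrete indices of universes.

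Let M be a set of limits of L. The theory **ML(L,M)** adds an operator ↑, the equation ↑i ≡ i+1, and two rules. The second is the *limit rule*.

```
Next    k level                                 ⟹  k : Level< ↑k
Lim     k : Level< i;  i ∈ M                    ⟹  ↑k : Level< i
```

The theory **ML⁺(L,M)** further adds the following rules.

```
Zero    k level                                 ⟹  0 : Level< ↑k
Succ    k : Level< ℓ                            ⟹  ↑k : Level< ↑ℓ
Max     k₁ : Level< ℓ₁;  k₂ : Level< ℓ₂         ⟹  k₁⊔k₂ : Level< (ℓ₁⊔ℓ₂)
ElimLvl z:Level< k ⊢ B type;
        b : Πx:Level< k. (Πy:Level< x. B[y]) → B[x]
                                                ⟹  wf b : Πz:Level< k. B
S-Lvl   k : Level< ℓ                            ⟹  U k <: U ℓ,  Level< k <: Level< ℓ
S-Pi    A₂ <: A₁;  x:A_r ⊢ B₁ <: B₂  (r = 1 or 2) ⟹  Πx:A₁.B₁ <: Πx:A₂.B₂
S-Trans A <: B;  B <: C                         ⟹  A <: C
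S-Conv  A ≡ B                                   ⟹  A <: B
Sub     a : A;  B type;  A <: B                 ⟹  a : B
Cast    a : A;  B type;  p : A =_{U k} B        ⟹  a : B
FunExt  f, g : Πx:A.B;  h : Πx:A. f x =_B g x   ⟹  refl : f =_{Πx:A.B} g
LvlEq   k, k′ : Level< ℓ;  k = k′ a level law   ⟹  refl : k =_{Level< ℓ} k′
```

It also has the equations i⊔j ≡ max(i,j) and wf b k ≡ b k (λy:Level< k. wf b y). Each rule concluding A <: B has the additional premises that A and B are types.

A *level law* is an instance of one of the semilattice laws for ⊔ with unit 0, of k⊔↑k = ↑k, or of ↑(k⊔ℓ) = ↑k⊔↑ℓ. The instantiating terms must be levels, and this too is a premise. Rule Cast allows these equations to be used without explicit transport.

Lower bounds will be proved for the smaller theories, and upper bounds for ML⁺.

### 3.2 Ordinals

Fix a standard primitive recursive notation system ≺ for the ordinals below φ(2,0,0), in which every natural number is a notation [9, 13]. Recall the functions involved:

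- φ(0,b) = ω^b, and for a ≠ 0 the function φ(a,·) enumerates the common fixed points of the φ(a′,·) with a′ ≺ a.
- Γ = φ(1,0,·) enumerates the fixed points of φ(·,0).
- For a ≠ 0, the function φ(1,a,·) enumerates the common fixed points of the φ(1,a′,·) with a′ ≺ a.

When F is defined here as an enumeration of fixed points, call the functions whose fixed points it enumerates its *predecessors*. We use elementary ordinal arithmetic and two standard facts about fundamental sequences. All are provable in primitive recursive arithmetic, with primitive recursive witnesses.

- **(O1)** If d ≺ c + ω^b, then d ≼ c, or d ≼ c + ω^{b′}·n for some b′ ≺ b and finite n.
- **(O2)** If F is one of the enumerations above and c ≺ F(b), then c ≼ Gⁿ(d) for some predecessor G and finite n, where d is 0 or F(b′)+1 for some b′ ≺ b.

Our type theories contain Heyting arithmetic. A primitive recursive relation is represented by an equation in ℕ about its characteristic function.

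**Definition 1 (Ordinal of a theory).** The ordinal |T| is the supremum of the order types of the primitive recursive well-orders ⊲ for which T has a closed term of type

> TI(⊲) := ΠX : ℕ → U 0. (Πa. (Πb. b ⊲ a → X b) → X a) → Πa. X a.

The theory ÎD_α is Peano arithmetic with a free unary predicate R and with iterated fixed points. Let 𝒜(P,Q,x,a) be an arithmetical formula, possibly mentioning R, in which P occurs only positively. The theory has predicates P_a satisfying

> ∀a ≺ α. ∀x. P_a(x) ↔ 𝒜(P_a, P_{≺a}, x, a),

where P_{≺a} is the disjoint union of the earlier predicates. Induction on numbers and transfinite induction up to α hold for all formulas. No axiom says that the fixed points are least. The ordinal |ÎD_α| is defined as above, using transfinite induction for R, and ÎD_{<λ} is the union of the ÎD_α for α < λ.

For 0 < α < φ(2,0,0), write

> α = ω^(1+a₁) + … + ω^(1+a_n) + m, with a₁ ≥ … ≥ a_n and n, m finite.

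Let e₀ be the least ε-number above α, and let e_{r+1} = φ(e_r,0). Put

> o(α) := φ(1,a₁, φ(1,a₂, … φ(1,a_n, e_m) … )).

**Theorem 2 (Feferman [6] for finite α; Jäger, Kahle, Setzer, and Strahm [9]).** |ÎD_α| = o(α).

Finally, put θ_n := Γⁿ(Γ₀) and θ_ω := sup_n θ_n = φ(1,1,0). For α = ω·n+m we have e_m < Γ₀, so o(α) < θ_n.

## 4 Bounding the levels of a derivation

A derivation mentions finitely many concrete levels, but it can compute others. Rule Succ raises bounds, and level types belong to `U 0`, so a recursive function can return them. We show that the bounds nevertheless stay below a concrete level.

Call a derivation *guarded* if, in place of Succ, it uses

```
Succ°   k : Level< ℓ;  ℓ : Level< i;  i concrete  ⟹  ↑k : Level< ↑ℓ
```

Write ⊢° for guarded derivability in ML⁺(L,M). Weakening and substitution are admissible for ⊢° by the usual inductions, since all the rules are schematic.

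**Definition 3 (Bounded terms).** We define when a term is *bounded in Δ* by recursion on its syntax.

- `U k` and `Level< k` are bounded if Δ ⊢° k : Level< i for some concrete i.
- Πx:A.B and Σx:A.B are bounded if Δ ⊢° A type, A is bounded in Δ, and B is bounded in Δ, x:A.
- Every other term is bounded.

Boundedness is preserved by weakening. It is also preserved by substituting a bounded term a for a variable x:A, provided Δ ⊢° a : A. This follows by induction on the term. At the variable x we use that a is bounded, and elsewhere we substitute into the given derivations.

**Lemma 4 (Concrete bounds).** Every judgement derivable in ML⁺(L,M) has a guarded derivation. Moreover, if Δ ⊢ a : A, then a and A are bounded in Δ, and if ⊢ Δ, then the types in Δ are bounded in Δ.

*Proof.* By induction on the derivation. For a premise k : Level< ℓ, the induction hypothesis gives ℓ a concrete bound, and Trans gives k the same bound. We reapply the last rule, except in the case of Succ, and check boundedness.

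- *Succ, Zero, Next.* For Succ, the concrete bound i of ℓ is the extra premise of Succ°. Applying Succ° to ℓ : Level< i and i : Level< (i+1), followed by Conv, gives ↑ℓ : Level< (i+1). So the type in the conclusion is bounded. The same argument bounds ↑k in Zero and Next.
- *Max.* If ℓ₁ and ℓ₂ have concrete bounds i₁ and i₂, then ℓ₁⊔ℓ₂ has bound max(i₁,i₂), by Max and Conv.
- *Lvl.* The level j has bound j+1.
- *Univ, Level<, Trans, Cumul, Lim.* Each level that needs a bound receives one from a premise.
- *Pi, Sig.* The premises and their induction hypotheses give the second clause of Definition 3.
- *App, Proj, Rec, J.* The type in the conclusion is a component of a bounded type, or is obtained from such a component or from the motive by substituting bounded, well-typed terms.
- *ElimLvl.* The domain `Level< k` is also the domain of the type of b, and B is the subject of a premise.
- *Cons, Var.* Use weakening.

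In each remaining typing rule, the term and the type in the conclusion either appear as the term or type of a premise, or fall under the last clause of Definition 3. ∎

**Lemma 5 (Relabelling).** The concrete levels of a guarded derivation in ML⁺(L,M) can be renamed, fixing 0, to give a guarded derivation whose concrete levels are ordinals at most ω·n+m, for some finite m and some finite n ≤ |M|. The new derivation uses Lim only at limit ordinals.

*Proof.* Let F be the finite set consisting of 0 and the concrete levels in the derivation, including those in its derivations of ≡. Put h(0) = 0. For consecutive elements i < i′ of F, put h(i′) = h(i)+ω if i′ ∈ M, and h(i′) = h(i)+1 otherwise.

The map h preserves the order and maxima, and sends F ∩ M to limit ordinals. If i and i+1 are both in F, they are consecutive and i+1 is not a limit, so h(i+1) = h(i)+1. These are the only facts about concrete levels used by the rules and equations. Take n = |F ∩ M|. ∎

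## 5 Upper bounds

The logical relation of [4] is an inductive definition, and its functionality and cumulativity are proved by induction on that definition. ÎD_α has no such induction principle. We replace it in two ways. Types are recognized by inspecting finite paths through their components, and each stage copies the interpretation of any type recognized at an earlier stage.

### 5.1 A logical relation from fixed points

We work in ÎD_α. Let 𝔻 be the set of closed untyped λ-terms with inert constants `Emp`, `Nat`, `Orc`, `Lev`, `Uni`, `Pi`, `Sig`, and `Eq`, modulo β. Choosing least representatives makes 𝔻 arithmetically definable. We identify numbers, and hence notations, with their Scott numerals, and use Church pairs. By the Church–Rosser theorem, numerals are distinct, and the forms in the following table are disjoint and determine their arguments.

For a *stage* a ≺ α, the *a-codes* are the elements in the left column. Here n and j are numerals, and A, B, u, v are arbitrary elements of 𝔻. We will define an equality C ≈_a C′ of codes and an equality s ∼_C t of elements. We write the latter as ∼ᵃ_C when the stage matters. Its intended meaning is in the right column.

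| Code C | s ∼_C t |
|---|---|
| Emp | never |
| Nat | s = t is a numeral |
| Orc n | R(n) |
| Lev j, with j+1 ≺ α | s = t is a numeral i ≺ j |
| Uni j, with j ≺ a | s ≈_j t |
| Pi A B | s x ∼_{B x} t y whenever x ∼_A y |
| Sig A B | π₁s ∼_A π₁t and π₂s ∼_{B(π₁s)} π₂t |
| Eq A u v | u ∼_A v |

The first five forms are *atomic*. The code `Orc` serves only to represent R.

The fixed point at stage a encodes two ternary relations, ∼ᵃ and #ᵃ, where # is meant to be the negation of ∼. The next definition is arithmetical in these relations.

**Definition 6 (Equality of codes).** Two a-codes *match*, with the listed *components*, in the following cases.

- They are the same atomic code. There are no components.
- They are Pi A B and Pi A′ B′, or Sig A B and Sig A′ B′. The components are (A,A′) and the pairs (B x, B′ y) with x ∼_A y.
- They are Eq A u v and Eq A′ u′ v′, with u ∼_A u′ and v ∼_A v′. The only component is (A,A′).

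A code C is *sharp* if ∼_C is a partial equivalence relation (PER) and #_C is its complement. A pair (C,C′) is *good* if C and C′ match, both are sharp, and ∼_C = ∼_{C′}. Finally, C ≈_a C′ holds if every pair reachable from (C,C′) by passing to components zero or more times is good.

By induction on the length of a path, any definable set of good pairs that is closed under components is contained in ≈_a.

We now give the fixed point equations. Call C *old* at a if C ≈_b C for some b ≺ a.

- If C is old, then s ∼ᵃ_C t holds iff s ∼ᵇ_C t for some b ≺ a with C ≈_b C. The relation #ᵃ_C is the negation of this condition.
- If C is atomic and not old, then ∼_C is given by the table, and #_C by the negation of the table entry.
- If C is not an a-code, both relations are empty.
- For the remaining codes, the equations are these.

```
s ∼_{Pi A B} t    ↔  ∀x y. x #_A y  ∨  s x ∼_{B x} t y
s #_{Pi A B} t    ↔  ∃x y. x ∼_A y  ∧  s x #_{B x} t y
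s ∼_{Sig A B} t   ↔  π₁s ∼_A π₁t  ∧  π₂s ∼_{B(π₁s)} π₂t
s #_{Sig A B} t   ↔  π₁s #_A π₁t  ∨  π₂s #_{B(π₁s)} π₂t
s ∼_{Eq A u v} t  ↔  u ∼_A v
s #_{Eq A u v} t  ↔  u #_A v
```

The right-hand sides are positive in ∼ᵃ and #ᵃ, and arithmetical in the earlier stages. They therefore form an instance of the fixed point axiom.

**Lemma 7 (Partial equivalence).** The relation ≈_a is a PER. If C ≈_a C′, then ∼_C is a PER and equals ∼_{C′}.

*Proof.* The second claim is part of goodness. It applies in particular to the component (A,A′) of any related pair.

Hence the reversals of related pairs are good, and their components are again reversals of related pairs. This gives symmetry.

For transitivity, consider the pairs (C,C″) with C ≈_a C′ ≈_a C″ for some C′. They are good. They are also closed under components, since (A,A″) factors through A′, and (B x, B″ y) with x ∼_A y factors through B′ x. ∎

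**Lemma 8 (Cumulativity).** If b ≺ a and C ≈_b C′, then C ≈_a C′ and ∼ᵃ_C = ∼ᵇ_C.

*Proof.* By transfinite induction on a. Suppose D ≈_b D and D ≈_c D with b, c ≺ a. The induction hypothesis at the larger stage gives ∼ᵇ_D = ∼ᶜ_D. By the equation for old codes, ∼ᵃ_D = ∼ᵇ_D, and D is sharp at a.

By Lemma 7, this applies to both members of any pair related by ≈_b, and to the members of its components. Such a pair is therefore good at a, and has the same components at a as at b. So ≈_b is contained in ≈_a. ∎

The *parts* of Pi A B and Sig A B are A and the B x with x ∼_A x. The only part of Eq A u v is A. Atomic codes have no parts.

**Lemma 9 (Membership).** If C is an a-code whose parts are sharp, then ∼ᵃ_C is given by the table and #ᵃ_C is its complement. In particular, this holds if C ≈_a C.

*Proof.* By transfinite induction on a.

Suppose C is not old. In its fixed point equations, replace # on the right by the negation of ∼. This is justified because the relations at B x matter only when x is in the field of ∼_A, and B x is then a part.

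Suppose C is old, say C ≈_b C. Its parts are related to themselves by ≈_b, so they are sharp at b, and the table holds at b by the induction hypothesis. By Lemma 8, neither side of the table entry changes from b to a. The claim about # is the equation for old codes. ∎

**Lemma 10 (Formation).** C ≈_a C′ iff C and C′ match and all their components are related by ≈_a.

*Proof.* The forward direction is immediate. For the converse, it suffices to show that (C,C′) is good.

By hypothesis, the parts of both codes are sharp, so Lemma 9 applies to both. In the nonatomic cases, ∼_A = ∼_{A′} is a PER. For Pi and Sig, whenever x ∼_A y, the codes B x, B y, B′ x, and B′ y all carry the same PER. Each line of the table then shows that ∼_C is a PER equal to ∼_{C′}. For Uni j we use Lemma 7 at stage j, and for Eq we use u ∼_A u′ and v ∼_A v′. ∎

### 5.2 Soundness

Fix a guarded derivation whose concrete levels are ordinals at most Λ < φ(2,0,0), and which uses Lim only at limit ordinals. Take α = Λ+2, and write ≈ and ∼ for the relations at the last stage, Λ+1. By Lemma 8, they agree with the earlier stages on the elements of any type recognized there.

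We *erase* terms to λ-terms. On type formers, erasure is given by

```
|Πx:A.B| = Pi |A| (λx.|B|)      |U k|      = Uni |k|      |⊥| = Emp
|Σx:A.B| = Sig |A| (λx.|B|)     |Level< k| = Lev |k|      |ℕ| = Nat
|a =_A b| = Eq |A| |a| |b|
```

The other terms are erased as follows.

- Variables, abstraction, application, pairs, projections, `zero`, and `succ` go to their untyped counterparts.
- A concrete level goes to the numeral of its notation. The operators ↑ and ⊔ go to λ-terms computing successor and maximum on notations.
- `rec` and `wf` are defined by a fixed point combinator, so that their equations hold.
- |J d p| = |d|, and `refl` and `absurd_A b` go to λx.x.

Erasure commutes with substitution and sends ≡ to β-equality. For an environment ρ with values in 𝔻, write aρ for the value of |a|.

Environments ρ and ρ′ *agree* on Δ if xρ ∼_{Aρ} xρ′ for every x:A in Δ. The context is *valid* if each of its types A satisfies Aρ ≈ Aρ′ whenever ρ and ρ′ agree on the preceding entries. On a valid context, agreement is a PER by Lemma 7.

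**Definition 11 (Semantic typing).** Let Δ be valid. Then Δ ⊨ a : A means that Aρ ≈ Aρ′ and aρ ∼_{Aρ} aρ′ whenever ρ and ρ′ agree. Likewise, Δ ⊨ A <: B means that ∼_{Aρ} is contained in ∼_{Bρ} whenever ρ agrees with itself.

**Theorem 12 (Soundness).** For each judgement in the derivation, ÎD_{Λ+2} proves that its context is valid and that the corresponding semantic judgement holds.

*Proof.* By external induction on the derivation. Let ρ and ρ′ agree. By Lemmas 9 and 10, two forms of judgement unfold as follows.

- **(L)** k : Level< ℓ says that kρ = kρ′ = i and ℓρ = ℓρ′ = j for some i ≺ j ≼ Λ.
- **(U)** A : U k says that kρ = kρ′ = j for some j ≼ Λ, and that Aρ ≈_j Aρ′.

In particular, a premise "A type" gives Aρ ≈ Aρ′ by Lemma 8. This handles Cons, and Var holds by definition.

- *Pi, Sig.* Let j be the value of k. The first premise gives Aρ ≈_j Aρ′. If x ∼_{Aρ} y, the environments extended by x and y agree, so the second premise relates the codomains at stage j. Apply Lemma 10.
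- *Mty, Nat, Id, Level<, Univ.* Apply Lemma 10 at the stage given by the universe in the conclusion. For Level< and Univ, (L) shows that the code is available at that stage.
- *Cumul.* Use (L), (U), and Lemma 8.
- *Lam, Pair, N-Zero, N-Succ, Refl.* The types are related by a premise or by Lemma 10. The terms are related by the table.
- *App, Proj.* Lemma 10 relates the required components of the Π or Σ type, and the table relates the terms.
- *Abs.* The second premise shows that no environments agree.
- *Rec.* We have aρ = aρ′ = n for a numeral n. Use induction on n.
- *J.* The premise on p gives aρ ∼_{Aρ} bρ, so any two elements are related at the type of p. The extensions of ρ by (aρ, |refl|) and by (bρ, pρ) therefore agree. The latter also agrees with the extension of ρ′ by (bρ′, pρ′). Hence the three instances of C are related, and the premise on d gives the result.
- *Conv, Cast.* In the first case Aρ = Bρ. In the second, the table gives Aρ ≈_j Bρ. Either way, the two types carry the same PER.
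- *FunExt.* If x ∼_{Aρ} y, the premises on h and g give fρ x ∼ gρ x ∼ gρ y in the codomain at x. So fρ and gρ are related, and Lemmas 9 and 10 apply to the identity type.
- *Lvl, Trans, Max, Lim, LvlEq.* By (L), these are elementary facts about notations.
- *Zero, Next, Succ°.* These also follow from (L), once the new bound is known to be at most Λ. In Zero and Next the value of k is below Λ. In Succ° the extra premise says the same of ℓ.
- *ElimLvl.* The types are related by the first premise and Lemma 10. We show by transfinite induction on i ≺ kρ that (wf b)ρ i and (wf b)ρ′ i are related at the instance of B at i. The induction hypothesis relates the two functions λy. wf b y on Lev i. Now use the premise on b and the equation for `wf`.
- *Subtyping.* Both sides are types, so the table applies to them. S-Lvl follows from Lemma 8 and transitivity of ≺. For S-Pi, elements related in A₂ are related in A₁. Related functions send them to elements related in B₁, and hence in B₂. Rules S-Trans, S-Conv, and Sub are immediate. ∎

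**Corollary 13 (Reduction).** Suppose the derivation ends in · ⊢ t : A.

1. If A is TI(⊲), then ÎD_{Λ+2} proves transfinite induction along ⊲ for R.
2. If A is a Π⁰₂ sentence, then ÎD_{Λ+2} proves that sentence.
3. If A is ⊥, then ÎD_{Λ+2} proves a contradiction.

*Proof.* For (1), the constant `Orc` is related to itself at the erasure of ℕ → U 0, so we may use it for X. Assume that R is progressive along ⊲. If the premise Πb. b ⊲ n → X b has related elements, then R(m) holds for all m ⊲ n, and so R(n) holds. Thus every element of 𝔻 is related to itself at the type saying that X is progressive. Applying |t| shows that Orc n has related elements for every n, which means ∀n. R(n).

Claims (2) and (3) are read off the table. Throughout, we use that Peano arithmetic proves that the erasure of a primitive recursive definition computes the function it defines. ∎

## 6 Lower bounds

We now reason inside the type theory, with variables a, b, c, d ranging over notations. A *predicate* is a family of types over ℕ, and a *k-predicate* is one with values in `U k`. All levels used below have concrete bounds, and k < k′ means k : Level< k′. Define

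```
Prog X   :=  Πa. (Πb. b ≺ a → X b) → X a
X↓ a     :=  Πc. c ≼ a → X c
Acc_k a  :=  ΠX : ℕ → U k. Prog X → X↓ a
```

We call X *progressive* if Prog X holds. Intersections of progressive predicates are progressive. The predicate Acc_k is progressive and downward closed, and it is a k′-predicate whenever k < k′. A closed proof of Acc₀ a gives TI for the restriction of ≺ below a.

### 6.1 Successor levels

The results of this subsection are classical for concrete levels [6, 7, 13]. We give the proofs because we need them for variable levels.

**Lemma 14 (Jump).** If X is progressive, then so is X′ b := Πc. X↓ c → X↓ (c + ω^b). Moreover, X′ b implies X↓ (ω^b).

*Proof.* Assume X′ b′ for all b′ ≺ b, and assume X↓ c. Induction on n gives X↓ (c + ω^{b′}·n) for every b′ ≺ b. By (O1), X holds below c + ω^b, and so it also holds there. For the last claim, take c = 0. ∎

**Lemma 15 (Fixed points).** Let F be as in (O2). If Z is progressive, downward closed, and closed under every predecessor of F, then Z∘F is progressive.

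*Proof.* The predicate Z contains 0 and is closed under successor. Assume Z (F b′) for all b′ ≺ b. By induction on n, it contains each Gⁿ(d) appearing in (O2). It therefore holds below F b, and so it holds at F b. ∎

**Lemma 16 (One universe).** If k < k′, then Acc_{k′} a implies Acc_k φ(a,0).

*Proof.* Consider the k′-predicate

> K a := ΠX : ℕ → U k. Prog X → ΣY : ℕ → U k. Prog Y × (Πb. Y b → X↓ φ(a,b)).

It suffices to show that K is progressive. Then Acc_{k′} a gives K a, and Y 0 holds for every progressive Y.

For a = 0, use Lemma 14. Let a ≠ 0, and assume K a′ for all a′ ≺ a. Projecting from this hypothesis gives operators D_{a′} on progressive k-predicates, such that D_{a′}(X) b implies X↓ φ(a′,b). Given a progressive X, define

```
Z₀         :=  X
Z_{n+1} b  :=  Πa′. a′ ≺ a → D_{a′}(Z_n) b
Z b        :=  Πn. Z_n b
```

The recursion on n takes place in the type ΣY : ℕ → U k. Prog Y. So Z is a progressive k-predicate contained in X.

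Suppose Z b and a′ ≺ a. For each n, the component Z_{n+1} b gives Z_n↓ φ(a′,b). Hence Z↓ φ(a′,b). This shows that Z is closed under φ(a′,·). Taking a′ = 0 and using b ≼ ω^b shows that Z is downward closed. By Lemma 15, Y b := Z φ(a,b) is progressive, and it implies X↓ φ(a,b). ∎

**Corollary 17 (Finitely many universes).** For every concrete level i and every b < Γ₀, the theory ML(L) proves Acc_i b. For finite i, the proof lies in MLTT.

*Proof.* Start from Acc_{i+r} 0 and apply Lemma 16 r times. The iterates of φ(·,0) at 0 are cofinal in Γ₀. ∎

### 6.2 Limit levels

**Lemma 18 (One limit).** If μ ∈ M and i < μ, then ML(L,M) proves that Acc_μ b implies Acc_i Γ(b).

*Proof.* Let I a := Πk : Level< μ. Acc_k a. This is a μ-predicate, and it is progressive and downward closed.

Suppose I a, and let k : Level< μ. By Lim we may instantiate I a at ↑k, and by Next we have k < ↑k. Lemma 16 gives Acc_k φ(a,0). So I is closed under φ(·,0).

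By Lemma 15, I∘Γ is a progressive μ-predicate. Hence Acc_μ b gives I (Γ b), which we instantiate at i. ∎

**Theorem 19 (Strength of bounded first-class levels).** Let L be a level structure and M a set of its limits. Let n be the number of elements of M, or ω if M is infinite. Then

> |ML(L)| = Γ₀ and |ML(L,M)| = |ML⁺(L,M)| = θ_n.

*Proof.* Consider a derivation of TI(⊲) in ML⁺(L,M). By Lemmas 4 and 5, we may apply Corollary 13 with Λ = ω·r+m for some finite r ≤ n and finite m. By Theorem 2, the order type of ⊲ is at most o(Λ+2) < θ_r ≤ θ_n. This gives all the upper bounds, since ML(L) is contained in ML⁺(L,∅).

For the lower bounds, choose μ₁ < … < μ_r in M, put μ₀ = 0, and let b < Γ₀. Corollary 17 gives Acc_{μ_r} b. Applying Lemma 18 r times gives Acc₀ Γʳ(b). Since Γ is continuous, the supremum over b is θ_r. The case r = 0 uses only ML(L). ∎

The case L = ω·2 and M = {ω} has the shape of Agda's universe hierarchy, with `Level< ω` as its type of levels. Its ordinal is Γ(Γ₀). The lower bound only quantifies over levels and takes their successors, so storing levels and computing them by recursion add nothing to the ordinal.

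For the next result we use two standard consequences of the ordinal analysis of ÎD_{<ω} [6, 11]. Each of its Π⁰₂ theorems is provable in Heyting arithmetic with transfinite induction up to some b < Γ₀. Its consistency is provable in Heyting arithmetic with transfinite induction up to Γ₀.

**Corollary 20.** Let L be any level structure, not necessarily well founded.

1. *Consistency.* ML⁺(L,M) is consistent.
2. *Conservativity.* ML⁺(L,∅) and MLTT prove the same Π⁰₂ sentences.
3. *No iterated successor.* In ML⁺(L,∅), no closed f : ℕ → Level< i provably satisfies f (succ x) = ↑(f x) for all x.
4. *Nonconservativity.* If M is nonempty, then ML(L,M) proves the consistency of ML⁺(ω,∅), and hence of MLTT.

*Proof.* Claim (1) follows from Lemmas 4 and 5 and Corollary 13, since ÎD_α has a standard model.

When M is empty, Λ is finite. So each Π⁰₂ theorem is a theorem of ÎD_{<ω}, and Corollary 17 supplies the transfinite induction needed to prove it in MLTT. Conversely, ML(L) contains MLTT. This gives (2). For (3), Theorem 12 would give an infinite increasing sequence below the finite ordinal Λ.

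For (4), the passage from derivations in ML⁺(ω,∅) to proofs in ÎD_{<ω} is primitive recursive and can be verified in Heyting arithmetic. By Lemma 18 at b = 0, the theory ML(L,M) proves Acc₀ Γ₀. ∎

## 7 Extensions

By Theorem 19, the limit rule never takes us beyond φ(1,1,0), because one derivation can use it at only finitely many levels. We now consider a rule that makes a whole order of levels available at once. We then turn to quantification with no bound.

### 7.1 Level reflection

Let λ < φ(2,0,0) be a limit ordinal, and take L = λ. Write ī for the numeral of the notation of i. Following Kovács's level reflection [10], we add a term former ⌈a⌉, the equations ⌈ī⌉ ≡ i, and for each i < λ the rule

```
Name    a, b : ℕ;  p : a ≺ b;  q : b ≺ ī          ⟹  ⌈a⌉ : Level< ⌈b⌉
```

Let **RL(λ)** be ML(λ) with Name and ElimLvl. Let **RL⁺(λ)** be ML⁺(λ,M) with Name, where M is the set of all limits below λ.

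From q : b ≺ ī we can derive ⌈b⌉ : Level< i. To do so, apply Name to b and ī with the concrete bound i+1, and then apply Conv.

**Lemma 21 (Level induction).** For all α, j < λ, the theory RL(λ) proves Acc_j α.

*Proof.* Choose i with α < i < λ, and let X be a progressive j-predicate. For z : Level< i, put

> B z := Πx. x ≺ ī → (⌈x⌉ =_{Level< i} z) → X x.

We prove B z for all z by ElimLvl. Assume Πy : Level< z. B y, and let x ≺ ī with ⌈x⌉ = z. Transporting the hypothesis gives Πy : Level< ⌈x⌉. B y. For each x′ ≺ x, rule Name lets us instantiate this at ⌈x′⌉, which gives X x′. Hence X x.

For c ≼ α, instantiating B ⌈c⌉ at c now gives X c. ∎

Fix i < λ. For x ≺ ī, put I_x a := Πy. y ≺ x → Acc_{⌈y⌉} a. This is a progressive, downward closed ⌈x⌉-predicate. Let H a be the i-predicate

> for every x ≺ ī that is a nonzero multiple of ω^(1+a), the predicate b ↦ I_x φ(1,a,b) is progressive.

The next lemma is the counterpart, for universes, of the main lemma of [9].

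**Lemma 22 (Iterated limits).** RL(λ) proves that H is progressive.

*Proof.* Assume H a′ for all a′ ≺ a, and let x be as in H a. By Lemma 15, it suffices to show that I_x is closed under the predecessors of φ(1,a,·). Suppose I_x c, and let y ≺ x.

- *Case a = 0.* Since x is a limit, y+1 ≺ x. So Acc_{⌈y+1⌉} c holds, and Lemma 16 gives Acc_{⌈y⌉} φ(c,0).
- *Case a ≠ 0.* Let a′ ≺ a, and put x′ = y + ω^(1+a′). Then y ≺ x′ ≺ x, and x′ is a nonzero multiple of ω^(1+a′). By H a′, the ⌈x′⌉-predicate b ↦ I_{x′} φ(1,a′,b) is progressive. From I_x c we have Acc_{⌈x′⌉} c, so this predicate holds at c. Instantiating at y gives Acc_{⌈y⌉} φ(1,a′,c). ∎

**Theorem 23 (Strength of level reflection).** For every limit ordinal λ < φ(2,0,0),

> |RL(λ)| = |RL⁺(λ)| = |ÎD_{<λ}| = sup_{α<λ} o(α).

For λ = ω^(1+a), this ordinal is φ(1,a,0).

*Proof.* For the upper bound, we add a case for Name to Lemma 4 and Theorem 12. In Lemma 4, the level ⌈b⌉ has the concrete bound i. In Theorem 12, erase ⌈a⌉ to |a|. The premises give aρ ≺ bρ ≺ i, and (L) applies provided Λ is also at least each i used in Name. Every guarded derivation has such a Λ < λ, and Λ+2 < λ. Corollary 13 and Theorem 2 give the bound.

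For the lower bound, let 0 < α < λ have the normal form of Section 3.2, and choose i with α < i < λ. Put μ₀ = 0 and μ_r = ω^(1+a₁) + … + ω^(1+a_r). Since a_r ≤ α, Lemmas 21 and 22 give H a_r. Instantiating it at μ_r gives

> Acc_{μ_r} b → Acc_{μ_{r−1}} φ(1,a_r,b), for 1 ≤ r ≤ n.

Lemma 21 also gives Acc_{μ_n+m+1} (α+1). Since e₀ ≤ φ(α+1,0), applying Lemma 16 a total of m+1 times gives Acc_{μ_n} e_m. The displayed implications then give Acc₀ o(α).

Finally, let λ = ω^(1+a). For a = 0 the supremum is Γ₀. For a ≠ 0, the ordinal φ(1,a,0) is at least λ, and is closed under φ(·,0) and under φ(1,a′,·) for all a′ < a. So it bounds every o(α). It is approached by taking α = ω^(1+a′)·n with a′ < a and n finite. ∎

In particular, reflecting the levels below Γ₀ gives φ(1,Γ₀,0), which Rathjen [12] showed to be the ordinal of type theory with a superuniverse.

### 7.2 Unbounded level quantification

BCDE, as given in [3, Sections 2 and 4], has Π, Σ, ℕ, and identity types, with a separate judgement for types. Its levels are built from variables by l⁺ and l ∨ m, and they are not terms. It has noncumulative universes U_l with decodings T_l, and products [ξ]A over all levels. These products have no codes in the universes, but the eliminators for ℕ and for identity types may target any type. There is no level 0, so in Definition 1 we replace `U 0` by U_ξ for a level variable ξ.

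**Theorem 24 (Strength of level-indexed products).** |BCDE| = Γ(ε₀).

*Proof.* *Lower bound.* BCDE has no primitive empty type. However, recursion into a universe shows that 0 = 1 implies every decoded type, and hence every iterated product ending in one. All the predicates used below have that form, so Lemmas 14 and 15 apply to them. Lemma 16 holds for the levels l and l⁺ without cumulativity. The codes for Π and Σ take the join of two levels, so K has a code in U_{l⁺}.

Let I a := [ξ] Acc_ξ a. It is progressive and downward closed, and instantiation at ξ⁺ shows that it is closed under φ(·,0). By Lemma 15, I∘Γ is progressive. Applying Lemma 14 finitely many times gives I (Γ b) for each b < ε₀.

*Upper bound.* Use Section 5.1 with α = ω, letting level variables range over the notations of finite ordinals. Erase terms as in Section 5.2, dropping type annotations. The codes for Π, Σ, ℕ, identity types, and U_l go to `Pi`, `Sig`, `Nat`, `Eq`, and Uni |l|. Level abstraction and application go to ordinary abstraction and application.

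Types form a separate syntactic class, and substitution does not change their shape. We can therefore define a formula s ∼_{A,ρ} t by external recursion on the type A.

- For U_l, it is s ≈_{lρ} t.
- For T_l(c), it is s ∼_{cρ} t at stage lρ.
- For Π, Σ, ℕ, and identity types, it is the corresponding line of the table, applied to the formulas for the constituent types.
- For [ξ]A, it says that s j and t j are related at A, with ξ assigned j, for every finite j.

Define agreement of environments from these formulas, requiring equal values for level variables. Call A *functional* if agreeing environments give it the same PER, and its constituent types are functional in their contexts. Interpret the judgements as follows, in contexts whose types are functional.

- "A type" says that A is functional.
- A = B says that both types are functional and have the same PERs.
- a = b : A says that A is functional and that aρ ∼_{A,ρ} bρ′ for agreeing environments. Typing is the case where b is a.

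The introduction and elimination rules are verified as in Theorem 12, with functionality of the constituents replacing the forward direction of Lemma 10. Level-indexed products are treated like Π types. The computation rules hold after erasure, and the congruence and extensionality rules hold by the table. Level equations hold under every assignment of finite ordinals.

The formation of codes follows from Lemmas 8 and 10, and their decoding equations from Lemmas 8 and 9. The eliminator for ℕ uses induction on a formula of ÎD_ω, which is available for all formulas.

The proof of Corollary 13, with ξ assigned 0, now bounds |BCDE| by o(ω) = Γ(ε₀). ∎

**Corollary 25.** BCDE proves the consistency of ML⁺(ω,∅), and hence of MLTT. For no level structure L is there a translation of BCDE into ML⁺(L,∅) that preserves the statements TI(⊲).

*Proof.* BCDE proves transfinite induction up to Γ₀, so the proof of Corollary 20(4) applies. The second claim follows from Theorems 19 and 24, since Γ₀ < Γ(ε₀). ∎

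## 8 Conclusion and future work

Over the predicative core of Martin-Löf type theory, the strength of universe polymorphism depends on what the theory can prove about the closure of its levels. First-class levels with transfinite names and explicit bounds leave the ordinal at Γ₀. Each limit known to be closed under successor applies Γ once, and reflection gives the strength of the corresponding transfinite hierarchy of fixed points. Unbounded level-indexed products already exceed the monomorphic theory, although their levels are not terms.

Our conservativity result covers Π⁰₂ sentences and the bound on provable well-orders. We have not shown that every monomorphic statement provable with bounded levels has a monomorphic proof. Lemmas 4 and 5 reduce that question to finite orders of levels, but a translation would still have to account for cumulativity at variable levels.

We have also left out W types and impredicative propositions. The arguments of Section 4 depend very little on the type formers, so we expect the same division between theories with and without the limit rule. The ordinals would be much larger and would need a different analysis.
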